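# Temporal Routing with Overtime: The Approximation Threshold of Schedule Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Temporally Edge Disjoint Schedule Completion (TEDSC) problem, time-stamped edge demands must be covered by few temporally edge disjoint walks. For walks of length or lifespan at most $h$, Döring, Mohrin, and Skretas give a $(2-1/h)$-approximation. We study how far this can be improved, even if the algorithm may use overtime. If its walks may have length or lifespan $ch$ for a constant $c\ge1$, their method uses at most $1+1/c$ times the optimal number of walks for the bound $h$. We prove that this entire trade-off is optimal unless P = NP: for all $c\ge1$ and $\varepsilon>0$, and every sufficiently large fixed $h$, achieving $1+1/c-\varepsilon$ is NP-hard. Without overtime, even the term $1/h$ is optimal up to a polylogarithmic factor, as achieving $2-O(\log^7h/h)$ is NP-hard for every sufficiently large fixed $h$. Both lower bounds hold on DAGs and on bidirected graphs of maximum degree three. Unconditionally, the set partitioning relaxation has integrality gap $2-\Theta(1/h)$.

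## 1 Introduction

A railway operator who cannot find an optimal plan can compensate in two ways: by running more vehicles, or by letting each vehicle and its crew work longer. We determine the rate at which an efficient algorithm can trade one for the other.

We use the model of Döring, Mohrin, and Skretas (2026). The network is a directed graph $G$, and a set $D$ of demands $(u,v,t)$ prescribes that the edge $(u,v)$ be traversed at time $t$. A *schedule* is a set of temporal walks that covers all demands, with no two walks using the same edge at the same time. One bounds either the length $\ell$ of each walk, which counts its edges, or its lifespan $\tau$, which also counts waiting. For $\chi\in\{\ell,\tau\}$, let $\mathrm{OPT}_h$ be the minimum size of a schedule whose walks $W$ all satisfy $\chi(W)\le h$.

> **Min-$\chi$-TEDSC with Overtime**
>
> *Input:* Graph $G$, demands $D$, integers $H\ge h\ge1$.
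>
> *Problem:* Find a schedule with $\chi(W)\le H$ for all its walks whose size is as small as possible relative to $\mathrm{OPT}_h$.

For $H=h$, Döring et al. obtain the ratio $2-1/h$ by computing a minimum-cost flow and cutting its paths into pieces. The flow controls only the average length of the walks, so one might expect a more careful algorithm to do better, especially with generous overtime. We show that it can gain almost nothing.

Section 2 fixes notation, and Section 3 gives the upper bound. Section 4 introduces the networks used in our lower bounds, and Section 5 builds their main gadget. Section 6 proves the hardness results, and Section 7 lists open questions.

### 1.1 Our Contribution

All results hold for both $\chi=\ell$ and $\chi=\tau$. All lower bounds hold on DAGs, and also on bidirected graphs, whose underlying undirected graph has maximum degree three.

**Result 1.** *Let $c\ge1$ and $H=\lfloor ch\rfloor$. The ratio $1+1/c$ is achievable in polynomial time. For every $\varepsilon>0$ and every sufficiently large fixed $h$, achieving $1+1/c-\varepsilon$ is NP-hard.*

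Thus, with a fleet that exceeds the optimum by a fraction $\delta\in(0,1)$, the overtime factor $1/\delta$ suffices, and no smaller constant does unless P = NP. The upper bound is a direct adaptation of the algorithm of Döring et al. Our contribution is the lower bound.

Without overtime, we also locate the second-order term.

**Result 2.** *There is a constant $C$ such that, for every sufficiently large fixed $h$, approximating $\mathrm{OPT}_h$ within $2-C\log^7h/h$ is NP-hard.*

For the linear program that underlies column generation, no logarithmic loss is needed.

**Result 3.** *For $h\ge21$, the integrality gap of the set partitioning relaxation lies between $2-1/\lfloor(h-1)/10\rfloor$ and $2-1/h$.*

Our main tool is an *exchanger*, a gadget of constant duration in which two bundles of walks meet. If a given formula is satisfiable, the bundles can trade places. If it is far from satisfiable, hardly any walk can change sides unless many walks start or end inside the gadget. The gadget uses no walks besides the two bundles, so any number of copies can be added without enlarging the fleet. This lets us build instances in which a good pairing of departures with arrivals is available only when the formula is satisfiable.

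### 1.2 Related work

The closest work is that of Döring et al. (2026), who also prove NP-hardness of the exact problem for $h=5$. We know of no published approximation lower bound for it. Fischetti, Martello, and Toth (1992) give approximation algorithms for interval scheduling under the analogous spread-time and working-time constraints. Chen et al. (2021) approximate partitions of digraphs into short paths.

Strong lower bounds are known for routing many terminal pairs by disjoint paths (Guruswami et al. 2003), also on DAGs (Chalermsook, Laekhanukit, and Nanongkai 2014; Włodarczyk 2024). They do not transfer directly, since TEDSC does not prescribe which demands share a walk. Bhaskar et al. (2025) prove super-constant lower bounds for minimizing the longest of $k$ disjoint paths in a DAG, with no additional paths allowed.

Several ingredients come from earlier work.

- Placing hard instances at the crossings of a grid is due to Guruswami et al. (2003).
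- Miltzow et al. (2016) also use disjoint paths that cover a DAG as an intermediate problem.
- Our gadget runs a permutation branching program (Barrington 1989) made of controlled swaps (Fredkin and Toffoli 1982), and then uncomputes it (Bennett 1973).
- Encoding a bit by the two perfect matchings of an even cycle is folklore.
- We amplify soundness with a disperser, as in Zuckerman (1996). Lemma 5.2 is a disperser version of the zig-zag construction of Reingold, Vadhan, and Wigderson (2000).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. Every edge of $G$ is available at every time step up to the last demand. A temporal walk traverses at most one edge per time step and may wait at vertices. Hence $\ell(W)\le\tau(W)$.

The *set partitioning relaxation* assigns nonnegative weights to the temporal walks with $\chi(W)\le h$. Each demand must receive total weight exactly $1$, and every other temporal edge at most $1$. Its minimum total weight is $\mathrm{LP}_h\le\mathrm{OPT}_h$.

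A *formula* is a 3-CNF formula with three literals per clause in which each variable occurs in five clauses.

**Proposition 2.1** (Feige 1998). *There is a constant $\eta>0$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least an $\eta$-fraction of the clauses.*

We call formulas of the second kind *far*. By taking disjoint copies, we may assume that the number $m$ of clauses exceeds any given constant.

We also use powers of the Gabber–Galil expanders (see Hoory, Linial, and Wigderson 2006, Section 8).

**Proposition 2.2.** *For every $\lambda>0$ there is a $\Delta$ such that, for every square $\nu$, one can construct in time polynomial in $\nu$ a $\Delta$-regular multigraph on $\nu$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda$.*

## 3 Approximating TEDSC with Overtime

**Proposition 3.1.** *For $H\ge h$, one can compute in polynomial time a schedule of at most $\left(1+\frac{h-1}{H}\right)\mathrm{LP}_h$ walks, each with $\chi(W)\le H$.*

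*Proof.* Take the compressed static expansion of Döring et al. (2026, Section 4.2) with gap size $(|V(G)|-1)|D|$. This acyclic network has polynomial size. Its demand edges must carry exactly one unit of flow, and its other moving edges at most one. Long intervals without demands are replaced by uncapacitated edges. By their Lemma 4.6, up to $|D|$ paths through such an interval can be expanded into temporally edge disjoint shortest paths.

As in their Section 7, an edge from $u$ at time $t$ to $v$ at time $t'$ costs $d_G(u,v)$ if $\chi=\ell$, and $t'-t$ if $\chi=\tau$. We attach the source and the sink to *all* layers, so that waiting before the first or after the last move is not charged. Source edges cost $H-1$, and sink edges cost $0$.

Trim the walks of an optimal fractional solution to their first and last demands. This gives a feasible flow of cost at most $(h+H-1)\mathrm{LP}_h$. Compute an integral feasible flow of minimum cost, discard its paths without demands, and expand the others into walks. A walk $W$ can be cut into $\lceil\chi(W)/H\rceil\le(\chi(W)+H-1)/H$ admissible pieces. The total number of pieces is therefore at most the cost of the flow divided by $H$. ∎

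For $H=\lfloor ch\rfloor$ we have $c(h-1)\le H$. This proves the upper bounds in Results 1 and 3.

## 4 Track Networks

### 4.1 Task graphs

A *task graph* is a directed graph with a time $t(v)\in\mathbb N$ for each node, such that time strictly increases along arcs. We require all in-degrees and out-degrees to be at most two. The *span* of a path is the time difference between its ends. A *partition* is a set of node-disjoint paths covering all nodes, where a path may be a single node.

**Lemma 4.1.** *Given a task graph with times in unary, one can construct in polynomial time an instance $(G,D)$ such that, for all $h$ and both choices of $\chi$, $\mathrm{OPT}_h$ is the minimum size of a partition with spans at most $\lfloor(h-1)/2\rfloor$. The graph $G$ is a DAG of maximum degree three. The equality also holds if $G$ is made bidirected.*

*Proof.* For each node $v$, create an edge $(v^-,v^+)$ and demand it at time $2t(v)+1$. Replace each arc $(u,v)$ by a path from $u^+$ to $v^-$ with $2(t(v)-t(u))-1$ edges. Assign levels to the vertices so that $v^-$ has level $2t(v)+1$ and each edge goes up one level.

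(⇒) A path of span $s$ gives a walk of length and lifespan $2s+1$. Disjoint paths give edge disjoint walks.

(⇐) Whenever a walk covers a demand, its level equals the current time. Its level rises by at most one per time step, even if reverse edges are present. Between its first and last demands, it must therefore move up at every step. Thus it follows a path of the task graph and covers the demands of all nodes on that path. If this path has span $s$, then $2s+1\le\ell(W)\le\tau(W)$. The paths obtained from a schedule cover all nodes, and they are disjoint because the walks are temporally edge disjoint. ∎

We call $v^-$ and $v^+$ the *in-port* and *out-port* of $v$, and regard an arc $(u,v)$ as joining $u^+$ to $v^-$. The arcs *selected* by a partition $P$ form a matching of the ports. Exactly $2|P|$ ports are unmatched.

### 4.2 Exchangers

A *box* of depth $d$ on a set of *lanes* is a task graph with times in $[0,d]$. Each lane has one *input* at time $0$ and one *output* at time $d$, and there are no other nodes at these two times. The box *owns* all its ports except the in-ports of inputs and the out-ports of outputs. A *defect* of a partition is an unmatched owned port. Boxes are put in series by identifying outputs with inputs, so no port is owned twice.

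**Definition 4.2** (Exchanger). An *exchanger* of width $w$ is a box whose lanes form two sides of $w$ lanes each. A *crossing* is a path from an input on one side to an output on the other. The exchanger is

- *open* if it has a partition consisting of $2w$ crossings, and
- *$(\alpha,Q)$-rigid* if every partition with $f$ defects contains at most $\alpha(f+w/Q)$ crossings.

A *track* consists of $w$ lanes. Each lane has a *source* node at the track's departure time and a *sink* node at its later arrival time. A *track network* consists of tracks and time-shifted copies of one exchanger, each having two tracks as its sides. On every track, the exchangers occur one after another between departure and arrival. Consecutive pieces of a lane are joined by a *connecting arc*, or their ends are identified if their times coincide.

We write $N$ for the total number of lanes. If the exchanger is open, select its $2w$ crossings in every copy, together with all connecting arcs. This *canonical partition* has $N$ paths, and each exchanger swaps the contents of its two tracks.

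**Observation 4.3.** *Suppose that the exchanger is $(\alpha,Q)$-rigid, and that the number of its copies is at most $Q$ times the number of tracks. Then the paths of any partition $P$ with $|P|\le2N$ make at most $3\alpha N$ crossings in total.*

*Proof.* At most $4N$ ports are unmatched. Of these, $2N$ are in-ports of sources or out-ports of sinks. The at most $QN/w$ exchangers therefore have at most $2N$ defects in total. Sum their rigidity bounds. ∎

We arrange exchangers in the following pattern. Line up $a+b$ tracks in positions $1,\dots,a+b$. An *$(a,b)$-rotation* consists of $a+b-1$ steps of duration $d$. For each $i\in[a]$ and $j\in[b]$, it has an exchanger between positions $i+j-1$ and $i+j$ in step $a-i+j$. Exchangers in the same step use disjoint tracks.

In the canonical partition, this exchanger swaps the paths that entered the rotation at position $i$ with those that entered at position $a+j$. So the contents of the first $a$ positions move to the end of the line, and all others move down by $a$ positions. In any partition, a path that enters at position $i$ and leaves at position $i'$ makes at least $|i-i'|$ crossings.

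### 4.3 The integrality gap

As a first application, we use an exchanger that is open only fractionally.

**Theorem 4.4.** *For $h\ge21$ and $j=\lfloor(h-1)/10\rfloor$, there is an instance with $\mathrm{LP}_h\le j$ and $\mathrm{OPT}_h\ge2j-1$.*

*Proof.* Consider a box of depth two with inputs $a,b$, outputs $a',b'$, a middle node $x$, and arcs $aa'$, $bb'$, $ax$, $bx$, $xa'$, $xb'$. A crossing uses $x$ and leaves the other output without a predecessor. Hence a partition without defects has no crossing.

Two such boxes in series form an exchanger of width one and depth four. Let $x',a'',b''$ be the new nodes. Every node lies on exactly two of the four crossings
$$a\,x\,b'\,b'',\qquad a\,a'\,x'\,b'',\qquad b\,x\,a'\,a'',\qquad b\,b'\,x'\,a''.$$

Let $s=\lfloor(h-1)/2\rfloor\ge5j$. For $i\in[j-1]$, track $i$ departs at time $i$ and arrives at time $s+i+1$. Track $0$ departs at time $j$ and arrives at time $s+1$. Starting at time $j$, place consecutive exchangers between track $0$ and tracks $j-1,j-2,\dots,1$, in this order.

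A path that departs at time $i$ and crosses in every exchanger it meets ends on track $i-1$, so it has span $s$. The four crossings above yield two such paths per source, which together cover every node twice. Giving each weight $1/2$ shows $\mathrm{LP}_h\le j$.

Now consider a partition with spans at most $s$. For $i\in[j-1]$, let $X_i$ consist of the ports owned by the exchanger of track $i$ and the ports of that track's connecting arcs. Some port of $X_i$ is unmatched, since otherwise a path of span $s+1$ runs along track $i$. No arc joins $X_i$ to another port, and $X_i$ has equally many in-ports and out-ports. So $X_i$ contains an unmatched out-port. The sets $X_i$ are disjoint, and hence at least $j-1$ paths end at nodes other than the $j$ sinks. ∎

## 5 Rigid Exchangers from 3-SAT

This section proves the following theorem.

**Theorem 5.1.** *For every fixed integer $Q\ge2$ there are $d=O(\log^4Q)$, $\alpha=O(\log Q)$, and a polynomial-time algorithm that maps every sufficiently large formula $\varphi$ to an exchanger of depth $d$. The exchanger is open if $\varphi$ is satisfiable, and $(\alpha,Q)$-rigid if $\varphi$ is far. The hidden constants are absolute.*

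We first group the clauses into tests. Each test becomes a short program that swaps two paths across the sides only if the test passes. We then implement these programs as a box.

### 5.1 Choosing the tests

**Lemma 5.2.** *Let $\gamma=\eta/2$. For every fixed $Q\ge2$ there is an $r=O(\log Q)$ with the following property. For all sufficiently large $m$, one can list in time polynomial in $m$ at least $Qm$ tuples from $[m]^{r^2}$ such that every $U\subseteq[m]$ with $|U|\ge\gamma m$ is disjoint from at most $2(r+2)m$ of them.*

*Proof.* Apply Proposition 2.2 with $\lambda=\gamma/(8\sqrt Q)$ and the least square $\nu$ satisfying $\Delta\nu\ge m$. Take the bipartite double cover, with $\nu$ vertices on each side and edge set $E$. For large $m$ we have $|E|=\Delta\nu\le2m$. Label the edges with elements of $[m]$, using every label at least once.

Choose the least $r$ with $2eQ(1-\gamma/8)^r<1$. There are permutations $\sigma_1,\dots,\sigma_r$ of $[\Delta]\times[Q]$ with the following property.

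> (∗) For every $Y\subseteq[\Delta]$ with $|Y|\ge\gamma\Delta/8$, fewer than $\Delta$ elements are mapped outside $Y\times[Q]$ by all $r$ permutations.

Indeed, for independent random permutations, a fixed $Y$ and a fixed set of $\Delta$ elements violate (∗) with probability at most $(1-\gamma/8)^{r\Delta}$. There are at most $2^\Delta(eQ)^\Delta$ such choices, so a union bound applies. The permutations have constant size and can be found by exhaustive search.

Number the edges at each vertex by $[\Delta]$. Applying $\sigma_i$ at every left vertex gives a permutation $\sigma_i^L$ of $E\times[Q]$. Define $\sigma_i^R$ likewise at the right vertices. For each $x\in E\times[Q]$, list the tuple of edge labels of $\sigma_j^R(\sigma_i^L(x))$ over all $i,j\in[r]$.

Fix $U$. At least a $\gamma/2$-fraction of the edges have labels in $U$. Call a right vertex *rich* if at least $\gamma\Delta/4$ of its edges do. Then at least a $\gamma/4$-fraction of the right vertices are rich. Call a left vertex *typical* if at least $\gamma\Delta/8$ of its edges lead to rich vertices. The eigenvalue bound, applied to the indicator vector of the rich vertices, shows that at most $\lambda^2\nu/(\gamma/8)^2=\nu/Q$ left vertices are not typical.

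Suppose the tuple of $x$ misses $U$. There are two cases.

1. No $\sigma_i^L(x)$ has a rich right endpoint. By (∗), each typical left vertex has at most $\Delta$ such elements $x$. Every other left vertex has at most $\Delta Q$. This gives at most $2|E|$ elements.
2. Some $y=\sigma_i^L(x)$ has a rich right endpoint, but no $\sigma_j^R(y)$ has its label in $U$. By (∗), there are at most $\Delta\nu=|E|$ such elements $y$. Each arises from at most $r$ elements $x$.

The total is at most $(r+2)|E|\le2(r+2)m$. ∎

Identify $[m]$ with the clauses of $\varphi$. Let $M\ge Qm$ be the number of tuples, and put $\beta=r^2$.

### 5.2 A reversible program for one test

Call the two sides $A$ and $B$. Each tuple gets a *cell*, consisting of a *token lane* $z$ on side $B$, a *partner lane* $z'$ on side $A$, and $\kappa=4\beta+2$ *work lanes* on side $A$. The work lanes are $x,y,e_1,\dots,e_\beta$ and the *memory lanes* $\mu_{i,j}$, one for the $j$-th literal of the $i$-th clause of the tuple.

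Suppose each memory lane $\mu$ has a bit $\mathrm{val}(\mu)$, interpreted as the value of the variable in its literal. The cell *passes* if each of its $\beta$ clauses has a true literal according to these bits.

Programs permute the contents of lanes using two instructions.

- $\mathrm{swap}(a,b)$ exchanges the contents of two non-memory lanes.
- $\mathrm{read}(\mu,a)$ exchanges the contents of a memory lane and a non-memory lane if $\mathrm{val}(\mu)=1$, and does nothing otherwise.

Let $[\mu;a,b]$ denote the sequence $\mathrm{read}(\mu,a)$, $\mathrm{read}(\mu,b)$, $\mathrm{read}(\mu,a)$, followed by $\mathrm{swap}(a,b)$ if the literal of $\mu$ is positive. It exchanges $a$ and $b$ exactly when that literal is false, and it fixes all other lanes. Let $\Pi$ be the concatenation, for $i=1,\dots,\beta$, of
$$[\mu_{i,1};z,x]\quad[\mu_{i,2};x,y]\quad[\mu_{i,3};y,e_i]\quad[\mu_{i,2};x,y]\quad[\mu_{i,1};z,x].$$
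The *program of the cell* is $\Pi$, then $\mathrm{swap}(z,z')$, then $\Pi$ in reverse order. We pad it with idle steps to length $d_0=40\beta+1$.

**Lemma 5.3.** *If the cell passes, its program transposes $z$ and $z'$ and fixes all other lanes. Otherwise, it fixes $z$.*

*Proof.* Every instruction is an involution, and $\Pi$ does not touch $z'$. The program is therefore the transposition of $z'$ and $\Pi^{-1}(z)$. The $i$-th part of $\Pi$ returns the content of $z$ to $z$ unless all three literals are false. In that case, it moves the content to $e_i$, which the rest of $\Pi$ does not touch. So $\Pi$ fixes $z$ exactly when the cell passes. ∎

### 5.3 Running all programs

A *round* is a box of depth $d_0$ that contains all $M$ cells on disjoint lanes, and possibly further idle lanes. A non-memory lane $a$ has nodes $a_0,\dots,a_{d_0}$, indexed by time. A memory lane $\mu$ has only its input $\mu_0$ and output $\mu_{d_0}$. There are three kinds of arcs.

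1. *Step arcs.* Each non-memory lane has the arcs $a_{t-1}\to a_t$. If the $t$-th instruction of its cell is $\mathrm{swap}(a,b)$, the two affected arcs are replaced by $a_{t-1}\to b_t$ and $b_{t-1}\to a_t$.
2. *Chain arcs.* Consider a memory lane $\mu$ that is read $j$ times. If its $i$-th read is $\mathrm{read}(\mu,a)$ in step $t$, put $u_i=a_{t-1}$ and $v_i=a_t$. Also put $u_0=\mu_0$ and $v_{j+1}=\mu_{d_0}$. Add the arcs $u_{i-1}\to v_i$ for $i\in[j+1]$.
3. *Tie arcs.* Order the cells, and list the memory lanes of each variable in this order, breaking ties arbitrarily. Whenever $\mu'$ follows $\mu$ cyclically in this list, add $\mu_0\to\mu'_{d_0}$.

For each memory lane, the ports
$$u_0^+,\ v_1^-,\ u_1^+,\ v_2^-,\ \dots,\ u_j^+,\ v_{j+1}^-$$
form a path that alternates between chain arcs and step arcs. These paths are disjoint for different memory lanes, since a cell has at most one instruction per step. The only other arcs meeting such a path are the tie arcs at its ends. The tie arcs join the paths of each variable into one even cycle. Every other owned port meets exactly one arc. In particular, the degree bounds hold.

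Given a partition, set $\mathrm{val}(\mu)=0$ if the tie arc leaving $\mu_0$ is selected, and $\mathrm{val}(\mu)=1$ otherwise. Call $\mu$ *intact* if its path of ports contains no defect. For an intact lane, the selected arcs alternate, which leaves two possibilities.

- If $\mathrm{val}(\mu)=1$, all its chain arcs and neither of its tie arcs are selected. At the $i$-th read, the path arriving at $u_i$ leaves its lane and becomes the content of $\mu$. The previous content of $\mu$ takes its place at $v_i$.
- If $\mathrm{val}(\mu)=0$, its tie arcs and all arcs $u_i\to v_i$ are selected. The reads have no effect, and the content of $\mu$ moves directly to the output of the next memory lane.

This has two consequences. First, an intact memory lane has the same value as its predecessor in the list. Second, in a cell without defects, the paths execute the program, except that tie arcs may move paths between memory lanes.

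**Lemma 5.4.** *If $\varphi$ is satisfiable, the round has a partition without defects that swaps $z$ and $z'$ in every cell, permutes the work lanes among themselves, and fixes the idle lanes. If $\varphi$ is far, every partition with $f$ defects has $O(r)\cdot(f+m)$ crossings.*

*Proof.* Given a satisfying assignment, select on each variable's cycle the perfect matching that corresponds to its value. Also select every arc outside these cycles. All cells pass, and Lemma 5.3 gives the first statement.

Now let $\varphi$ be far. Only tie arcs join different cells, and these run from inputs to outputs on side $A$. So every crossing lies within one cell and uses the input or output of its token lane. Each cell therefore contains at most two crossings. By Lemma 5.3, it contains none if it has no defect and does not pass. At most $f$ cells have defects, so it remains to count the passing cells.

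At most $f$ memory lanes are not intact. For large $m$, each cell has $3\beta\le\eta m/20$ memory lanes. We can thus greedily divide the ordered cells into at most $1+20f/(\eta m)$ intervals, each containing at most $\eta m/10$ memory lanes that are not intact.

Fix an interval. Call a variable *stable* if all its memory lanes in the interval are intact. These lanes are consecutive in the variable's list, so they have a common value. Extend these values arbitrarily to an assignment of all variables. It violates at least $\eta m$ clauses, of which at most $5\cdot\eta m/10$ contain a variable that is not stable.

Let $U$ be the set of the remaining violated clauses, so $|U|\ge\gamma m$. No cell of the interval whose tuple meets $U$ can pass. By Lemma 5.2, at most $2(r+2)m$ cells of the interval pass. Summing over the intervals, the number of crossings is at most
$$2f+4(r+2)\left(m+\frac{20f}{\eta}\right).\qquad\blacksquare$$

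*Proof of Theorem 5.1.* Let $w=2\kappa M$. Split the sides into halves $A_1,A_2$ and $B_1,B_2$ of $\kappa M$ lanes each, and put $2\kappa$ rounds in series.

The first $\kappa$ rounds use $A_1$ as their work lanes. Over these rounds, each lane of $A_2$ serves once as a partner lane, and each lane of $B_2$ once as a token lane. The last $\kappa$ rounds use $A_2$ as their work lanes and treat $A_1$ and $B_1$ in the same way. The depth is $d=2\kappa d_0=O(r^4)$.

If $\varphi$ is satisfiable, use the partition of Lemma 5.4 in every round. Every path changes sides exactly once, so the exchanger is open.

If $\varphi$ is far, consider a partition with $f$ defects. Every crossing of the exchanger contains a crossing of some round. By Lemma 5.4, there are $O(r)\cdot(f+2\kappa m)$ crossings, and $2\kappa m\le w/Q$. ∎

## 6 Hardness of Approximation

In both reductions, we build a track network from the exchanger of Theorem 5.1, apply Lemma 4.1, and set $k=N$. Since $h$ is fixed, the network has a constant number of tracks and exchangers, so the reductions take polynomial time. Throughout, let $s=\lfloor(h-1)/2\rfloor$.

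### 6.1 Hardness with overtime

We make almost a $1/c$-fraction of the tracks slightly too long, even with overtime, and all other tracks very short. Open exchangers even out the spans. With rigid exchangers, almost every lane of a long track costs an additional path.

**Theorem 6.1.** *For all $c\ge1$ and $\varepsilon>0$ there is an $h_0$ such that, for every fixed $h\ge h_0$, it is NP-hard to distinguish*
$$\mathrm{OPT}_h\le k\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor ch\rfloor}>\left(1+\frac1c-\varepsilon\right)k.$$

*Proof.* Choose positive integers $p<q$ with $1/c-\varepsilon/2<p/q<1/c$. Apply Theorem 5.1 with $Q=R^2$, where $R$ is an integer large enough that $(3\alpha+2)/R\le\varepsilon/2$. This is possible because $\alpha=O(\log R)$.

A $(Q,Q)$-rotation fits into a time interval of length $T=2Qd$. Put $u=\lfloor(s-T)/p\rfloor$. The numbers $p,q,T$ do not depend on $h$, and $q/p>c$. For all large $h$ we therefore have
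$$u\ge pT\qquad\text{and}\qquad qu>ch/2.$$

Create groups $0,\dots,q-1$ of $Q$ tracks each, so $N=qQw$. Group $i$ departs at time $iu$.

- If $i<p$, the group is *long* and arrives at time $(i+q)u+T$.
- If $i\ge p$, the group arrives at time $iu+T$. During $[iu,iu+T]$, a $(Q,Q)$-rotation swaps it with the long group $i\bmod p$.

We add further rotations between the long groups after following the canonical partition. Call the paths that start in group $i$ *cohort* $i$. By induction on $i\ge p$, the long group $i\bmod p$ carries cohort $i-p$ just before time $iu$. The rotation at that time replaces it by cohort $i$, and cohort $i-p$ ends in group $i$.

After the last of these rotations, the long groups carry cohorts $q-p,\dots,q-1$ in an order that depends only on $p$ and $q$. Add at most $p-1$ consecutive $(Q,Q)$-rotations between long groups that bring each such cohort $j$ to group $j+p-q$. They fit into $[(q-1)u+T,\,qu]$. The network has fewer than $q$ rotations, and thus fewer than $qQ^2$ exchangers on its $qQ$ tracks.

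(⇒) If $\varphi$ is satisfiable, the canonical partition exists. Every cohort $j$ departs at time $ju$ and arrives at time $(j+p)u+T$. Its span is $pu+T\le s$, so $\mathrm{OPT}_h\le N$.

(⇐) Let $\varphi$ be far, and let $P$ be a partition with spans at most $\lfloor(\lfloor ch\rfloor-1)/2\rfloor$. We may assume $|P|\le2N$. By Observation 4.3, there are at most $3\alpha N$ crossings.

Consider a path that changes groups in some rotation. Either it enters that rotation in one of the $2R$ middle positions, or it makes more than $R$ crossings. The number of such paths is therefore at most
$$2Rwq+\frac{3\alpha N}{R}=\frac{(3\alpha+2)N}{R}\le\frac{\varepsilon N}{2}.$$

Exactly $pN/q$ paths start at sources of long groups. If such a path never changes groups, it cannot reach a sink, because its span would be $qu+T>ch/2$. These paths are in addition to the $N$ paths that end at sinks. Hence
$$|P|\ge N+\frac pqN-\frac\varepsilon2N>\left(1+\frac1c-\varepsilon\right)N.$$
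Proposition 2.1 completes the proof. ∎

### 6.2 The second-order term

The previous proof concedes all paths that enter a rotation near its middle. To get within $\mathrm{polylog}(h)/h$ of the factor two, we cannot afford this. We instead rotate blocks of unequal sizes, so that every useful route is long. A binary tree of such rotations leaves only an $O(\log h/h)$-fraction of the sinks unprotected.

**Theorem 6.2.** *There is a constant $C$ such that, for every sufficiently large fixed $h$, it is NP-hard to distinguish*
$$\mathrm{OPT}_h\le k\qquad\text{from}\qquad\mathrm{OPT}_h>\left(2-\frac{C\log^7h}{h}\right)k.$$

*Proof.* Apply Theorem 5.1 with $Q=h$, and put
$$L=\lfloor\log(s/2)\rfloor,\qquad R=\left\lfloor\frac{s}{6L^2d}\right\rfloor=\Omega\!\left(\frac{h}{\log^6h}\right).$$
Take a complete binary tree whose leaves have height $1$ and whose root has height $L$. Let $\rho(v)\in[2^L-1]$ be the preorder number of a vertex $v$.

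A vertex $v$ of height $j$ creates $jR$ tracks with departure time $\rho(v)$. We also define a set $\mathrm{Out}(v)$ of $jR$ tracks. For a leaf, these are the tracks it creates. Otherwise, let $v'$ and $v''$ be the left and right children of $v$, and put $g=(j-1)R$. Line up

1. the $g+R$ tracks created by $v$,
2. the $g$ tracks of $\mathrm{Out}(v')$, and
3. the $g$ tracks of $\mathrm{Out}(v'')$,

in this order, and apply a $(g+R,\,2g)$-rotation. The tracks in positions $1,\dots,g$ get arrival time $s+\rho(v')$. Those in positions $g+1,\dots,2g$ get arrival time $s+\rho(v'')$. These $2g$ tracks take part in no later rotation. The last $g+R$ positions form $\mathrm{Out}(v)$. Finally, the tracks in $\mathrm{Out}(\mathrm{root})$ get arrival time $s+\rho(\mathrm{root})$.

Rotations of equal height use disjoint tracks and run simultaneously. We schedule the heights in increasing order, starting at time $2^L$. Each height takes time at most $3LRd$. All rotations thus begin after the last departure and end by time $2^L+3L^2Rd\le s$. In particular, each track meets at most $s\le Q$ exchangers.

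(⇒) Let $\varphi$ be satisfiable. In the canonical partition, the rotation of $v$ moves the paths created by $v$ to $\mathrm{Out}(v)$. For a leaf, they are already there. Unless $v$ is the root, the rotation of its parent then moves them to tracks with arrival time $s+\rho(v)$. Every path, including those of the root, has span $s$. Hence $\mathrm{OPT}_h\le N$.

(⇐) Let $\varphi$ be far, and let $P$ be a partition with spans at most $s$. We may assume $|P|\le2N$. Call a path *full* if it joins a source to a sink.

**Claim 6.2.1.** *Every full path of $P$ that does not end in $\mathrm{Out}(\mathrm{root})$ makes more than $R$ crossings.*

Its final track received its arrival time at some vertex $v$. The path therefore traverses the rotation of $v$ and leaves it in one of the first $2g$ positions. If it enters on a track created by $v$, its departure time is $\rho(v)<\rho(v')$, since that track has met no earlier exchanger. If it enters on $\mathrm{Out}(v')$, it started on a track created in the subtree of $v'$, so its departure time is less than $\rho(v'')$.

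Suppose the path leaves in a position at most $g$. Its span is at most $s$, so it departed no earlier than $\rho(v')$. It thus entered in a position greater than $g+R$. Suppose instead that it leaves in a position between $g+1$ and $2g$. Then it departed no earlier than $\rho(v'')$ and entered in a position greater than $2g+R$. This proves the claim.

Let $F$ be the number of full paths. At most $LRw$ of them end in $\mathrm{Out}(\mathrm{root})$, while the leaves alone give $N\ge2^{L-1}Rw$. By the claim and Observation 4.3,
$$F\le LRw+\frac{3\alpha N}{R}\le\left(\frac{2L}{2^L}+\frac{3\alpha}{R}\right)N=O\!\left(\frac{\log^7h}{h}\right)N.$$
Exactly $N$ paths start at sources and exactly $N$ end at sinks. Hence $|P|\ge2N-F$, and Proposition 2.1 completes the proof. ∎

## 7 Conclusion

Unless P = NP, cutting the paths of a minimum-cost flow gives the best possible constant ratio for schedule completion at every constant overtime factor. Without overtime, the saving of $1/h$ over the factor two can be increased by at most a polylogarithmic factor. Relative to the set partitioning relaxation, it can be increased by at most a constant factor.

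We leave open whether the logarithmic factors in Theorem 6.2 can be removed, and what the threshold is for small $h$. Our networks have bounded degree, but we do not make them planar, so the trade-off on planar networks is also open. Finally, it would be interesting to know whether the ratio $1+1/c$ can be beaten for $c>1$ in time that is fixed-parameter tractable in $|D|$.
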